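# TRANSITIVE PACKING WITH FORBIDDEN INDUCED SUBGRAPHS: A DICHOTOMY FOR EXTENDED FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every set of forbidden induced subgraphs defines a transitive packing problem on the edges of the complete graph $K_n$. For every finite nonempty set, we determine whether the associated polytopes have linear extended formulations of polynomial size. They do if the set meets each of six explicit graph classes. Otherwise, for some $c>0$ depending on the set, every formulation needs at least $2^{n^c}$ inequalities for all large $n$. Much of the result holds without finiteness. The same lower bound applies to every hereditary class, other than the class of all graphs, that contains all complete bipartite graphs, or all graphs formed by a clique and isolated nodes, or all matchings but not all forests. The class of forests shows that finiteness cannot be dropped altogether.

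**Key words.** polyhedral combinatorics, transitive packing, extended formulation, hereditary graph class, dichotomy theorem

**AMS subject classifications.** 90C57, 90C27, 52B12, 05C75

## 1. Introduction.

Let $\mathcal F$ be a set of graphs, and let $\Pi$ be the class of graphs with no induced subgraph in $\mathcal F$. Given weights $w$ on the edges of $K_n$, a member of $\Pi$ of maximum weight is found by solving

$$
\text{(1.1)}\qquad
\begin{aligned}
\text{maximize}\quad & wx\\
\text{subject to}\quad & x(E(F))-x(E(\overline F))\leqslant |E(F)|-1\quad\text{for all }F,\\
& x_e\in\{0,1\},
\end{aligned}
$$

where $F$ ranges over the copies of members of $\mathcal F$ on subsets of $[n]=\{1,\dots,n\}$. We denote the convex hull of the feasible solutions by $P_n(\Pi)$.

Problem (1.1) is a *transitive packing problem* of Müller and Schulz [15], in the directed hypergraph form of their section 8. The edges of $F$ form a hyperedge, and the nonedges of $F$ are its transitive elements. Their examples include the clique partitioning, bipartite subgraph, and planar subgraph polytopes, all of which have the form $P_n(\Pi)$ on complete graphs.

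Müller and Schulz showed that many valid inequalities for such polytopes have a common derivation. They also asked when the constraint matrix of a transitive packing problem is ideal, that is, when its linear relaxation is exact. We answer a more demanding form of this question for (1.1) with $\mathcal F$ finite: when is there *any* exact linear formulation of polynomial size, with arbitrary additional inequalities and variables?

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope that has $P$ as an affine image. We call $\Pi$ *compact* if $\operatorname{xc}(P_n(\Pi))$ is bounded by a polynomial in $n$. We call $\Pi$ *hard* if there is a $c>0$ such that $\operatorname{xc}(P_n(\Pi))\geqslant 2^{n^c}$ for all large $n$. The answer involves three classes:

- $\mathcal M$, the graphs of maximum degree at most one;
- $\mathcal B$, the complete bipartite graphs, edgeless graphs included;
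- $\mathcal S$, the graphs consisting of a clique and isolated nodes.

For any class $\Pi$, we write $\overline\Pi$ for the class of complements of its members.

**THEOREM 1.1.** *Let $\mathcal F$ be a finite nonempty set of graphs, and let $\Pi$ be the class of graphs with no induced subgraph in $\mathcal F$. If $\mathcal F$ contains a member of each of the six classes $\mathcal M,\mathcal B,\mathcal S,\overline{\mathcal M},\overline{\mathcal B},\overline{\mathcal S}$, then $\Pi$ is compact. Otherwise $\Pi$ is hard.*

In the compact case, every member of $\Pi$ becomes complete or edgeless after a bounded number of nodes is deleted. Thus a finite nonempty list of forbidden graphs admits a small linear formulation only for this degenerate reason.

A class is *hereditary* if it is closed under isomorphism and induced subgraphs. Equivalently, it is defined by a set $\mathcal F$ that may be infinite. Most of Theorem 1.1 extends to this setting.

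**THEOREM 1.2.** *Let $\Pi$ be a hereditary class other than the class of all graphs.*

(i) *If $\Pi$ contains none of the six classes, then $\Pi$ is compact.*

(ii) *If $\Pi$ contains one of $\mathcal B,\mathcal S,\overline{\mathcal B},\overline{\mathcal S}$, then $\Pi$ is hard.*

(iii) *If $\Pi$ contains $\mathcal M$ but not all forests, then $\Pi$ and $\overline\Pi$ are hard.*

The study of extension complexity goes back to Yannakakis [18]. Fiorini, Massar, Pokutta, Tiwary, and de Wolf [9] proved superpolynomial lower bounds for the cut, node packing, and traveling salesman polytopes, and Rothvoss [16] did so for the matching polytope $P_n(\mathcal M)$. Reductions have carried such bounds to many individual families; see, e.g., [6, 13]. We know of no earlier classification that covers all finite sets of forbidden graphs. Our proofs use the bounds of [9, 16] and those of Kothari, Meka, and Raghavendra [10]. The six classes come from a Ramsey-type theorem of Lozin [12].

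The closest general results concern NP-hardness. They include the theorem of Lewis and Yannakakis on node deletion [11], the work of Alon, Shapira, and Sudakov [2] and Alon and Stav [4] on edge modification, and the dichotomy of Aravind, Sandeep, and Sivadasan [5] for a single forbidden graph. Our bounds are unconditional, and the dividing line is different: matching is solvable in polynomial time but lies on the hard side.

Section 2 collects the basic tools and settles the compact case. Sections 3 and 4 prove parts (ii) and (iii) of Theorem 1.2. Section 5 treats finitely defined classes that contain all forests and completes the proof of Theorem 1.1. Section 6 applies the results to special polytopes.

## 2. The polytope of a hereditary class.

All graphs are finite and simple. We write $G+G'$ for the disjoint union, $mG$ for the union of $m$ disjoint copies, and $G\vee G'$ for the join. We use the following standard facts.

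- Passing to a face or to an affine image does not increase extension complexity. Fixing coordinates of a 0/1-polytope to 0 or 1 gives a face.
- The map $x\mapsto\mathbb 1-x$ takes $P_n(\Pi)$ to $P_n(\overline\Pi)$.
- Any matrix of slacks of valid inequalities at points of $P$ has nonnegative rank at most $\operatorname{xc}(P)+1$ [18].
- The convex hull of polytopes $P^1,\dots,P^t$ has extension complexity at most $\sum_i(\operatorname{xc}(P^i)+1)$ [7].

Let $\operatorname{STAB}(Q)$ be the node packing polytope of a graph $Q$, that is, the convex hull of its stable sets.

**THEOREM 2.1** (see [9, 16]).

(i) *There are graphs $Q_m$ with at most $m$ nodes such that $\operatorname{xc}(\operatorname{STAB}(Q_m))=2^{\Omega(\sqrt m)}$.*

(ii) *For even $m$, the perfect matching polytope of $K_m$ has extension complexity $2^{\Omega(m)}$.*

We may assume that $Q_m$ has no isolated nodes, since deleting them lowers the extension complexity by at most $2m$. To prove that $\Pi$ is hard, it suffices to obtain the $m$th polytope of either family as an affine image of a face of $P_n(\Pi)$, for every $n$ above some polynomial in $m$.

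*Proof of Theorem* 1.2(i). By [12, Theorem 10], in a hereditary class that contains none of the six classes, the smaller of the matching numbers of $G$ and $\overline G$ is bounded. Hence there is a $k$ such that every $G\in\Pi$ on $[n]$, $n\geqslant k$, has a set $C$ of $k$ nodes for which $G-C$ is edgeless or complete.

Record the set $C$, the graph $G[C]$, whether $G-C$ is edgeless or complete, and, for each $T\subseteq C$, the number of nodes outside $C$ whose neighborhood in $C$ is $T$. There are $O(n^{k+2^k})$ records. All graphs with a given record are isomorphic, so either all or none of them belong to $\Pi$. Their convex hull is an affine image of the transportation polytope that assigns the nodes outside $C$ to the sets $T$. This polytope is integral and has at most $2^kn$ facets. Taking the convex hull over the records that occur in $\Pi$ proves the claim. □

## 3. Dense classes.

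In this section $\Pi$ satisfies the assumptions of Theorem 1.2(ii). For $\theta\in\{0,1\}^r$, let $\mathcal H(r,\theta)$ be the class of graphs whose nodes can be partitioned into $r$ sets, the $i$th being a clique if $\theta_i=1$ and stable otherwise. The *coloring number* of $\Pi$ is the largest $r$ such that $\mathcal H(r,\theta)\subseteq\Pi$ for some $\theta$. Under our assumptions it is finite and at least one. The cases $r=1$ and $r\geqslant2$ need different arguments.

For a function $f\geqslant0$ on $\{\pm1\}^m$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $D$ such that $f$ is a sum of nonnegative functions, each depending on at most $D$ variables.

**THEOREM 3.1** (see [10, Theorem 1.7 and Corollary 1.3]). *There are constants $c,C>0$ such that the following hold for all large $m$.*

(i) *Let $b=\lceil C\log_2m\rceil$ and $q=2^b$. There is a function $g:[q]^2\to\{\pm1\}$ such that, for every $f\geqslant0$ on $\{\pm1\}^m$ with mean 1, the matrix*

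$$\bigl(f(g(\alpha_1,\beta_1),\dots,g(\alpha_m,\beta_m))\bigr)_{\alpha,\beta\in[q]^m}$$

*has nonnegative rank at least $2^{cb(\deg_+(f+1/m)-8\deg f)}$.*

(ii) *Let $P$ be a polytope containing a point $p_z$ for each $z\in\{1,2\}^m$. Suppose that for each graph $Q$ on $[m]$ there is an affine function $w_Q$ such that $w_Q(p_z)$ is the number of edges of $Q$ cut by $z$, and $\max_P w_Q\leqslant\frac32\operatorname{maxcut}(Q)$. Then $P$ has at least $2^{m^c}$ facets.*

Part (ii) rests on the integrality gaps of [8]. Its hypothesis passes to every extension of $P$, so it also bounds $\operatorname{xc}(P)$.

We use the coordinates $\xi_{ij}=2x_{ij}-1$. Thus $\xi_{ij}(G)$ is $1$ if $ij$ is an edge of $G$ and $-1$ otherwise.

### 3.1. Coloring number one.

A class with coloring number one has so few members that an inequality with random signs is valid with a small right-hand side. We show that such inequalities are difficult to derive.

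**PROPOSITION 3.2.** *If $\Pi$ has coloring number one and contains one of $\mathcal B,\mathcal S,\overline{\mathcal B},\overline{\mathcal S}$, then $\Pi$ is hard.*

*Proof.* By [1, Corollary 8], there is an $\varepsilon\in(0,1)$ such that $\Pi$ has at most $2^{m^{2-\varepsilon}}$ members on $[m]$ for all large $m$. Put $\tau=m^{2-\varepsilon/2}$, and choose independent uniform signs $\sigma_{ij}$ for $1\leqslant i<j\leqslant m$. By Hoeffding's inequality, a fixed graph violates

$$\Bigl|\sum_{i<j}\sigma_{ij}\xi_{ij}(G)\Bigr|\leqslant\tau\tag{3.1}$$

with probability at most $2\exp(-m^{2-\varepsilon})$. We can therefore fix $\sigma$ so that (3.1) holds for every $G\in\Pi$ on $[m]$.

Let $\varphi(a,a')=-aa'$ if $\mathcal B\subseteq\Pi$, or $\varphi(a,a')=(aa'+a+a'-1)/2$ if $\mathcal S\subseteq\Pi$. For the complementary classes use $-\varphi$. For every sign vector $z$, of any length, the graph $G_z$ given by $\xi_{ij}=\varphi(z_i,z_j)$ then belongs to $\Pi$. By (3.1), the quadratic function

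$$f_0(z)=2\tau-\sum_{i<j}\sigma_{ij}\varphi(z_i,z_j),\qquad z\in\{\pm1\}^m,$$

takes its values in $[\tau,3\tau]$. Let $f$ be $f_0$ divided by its mean. Every monomial $z_iz_j$ has a coefficient of absolute value at least $1/(6\tau)$ in $f$.

A nonnegative function of $D$ variables involves at most $\binom D2$ such monomials, and each of their coefficients is at most its mean in absolute value. Hence $D=\deg_+(f+1/m)$ satisfies

$$\frac1{6\tau}\binom m2\leqslant\Bigl(1+\frac1m\Bigr)\binom D2\leqslant D^2 .$$

It follows that $D\geqslant m^{\varepsilon/4}/4$ for large $m$.

Now take $q$ and $g$ from Theorem 3.1(i). Let $n\geqslant mq$, and identify $mq$ of the nodes with $[m]\times[q]$. Since $\Pi$ is hereditary, the inequality

$$\sum_{i<j}\sigma_{ij}\,\xi_{(i,\alpha_i)(j,\alpha_j)}\leqslant2\tau$$

is valid for $P_n(\Pi)$ for every $\alpha\in[q]^m$. For $\beta\in[q]^m$, give node $(i,a)$ the sign $g(a,\beta_i)$ and all remaining nodes the sign $1$. At the resulting graph $G_z$, the inequality indexed by $\alpha$ has slack $f_0(g(\alpha_1,\beta_1),\dots,g(\alpha_m,\beta_m))$. Theorem 3.1(i) yields $\operatorname{xc}(P_n(\Pi))\geqslant2^{\Omega(m^{\varepsilon/4})}$. As $mq$ is polynomial in $m$, the class is hard. □

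### 3.2. Coloring number at least two.

Here we encode the maximum cut problem. Each of its nodes is replaced by a block that has to choose between two anchor blocks. Regularity has been used to control arbitrary graph properties in [2, 4], and the use of a random-like target pattern follows an idea of [3].

Let $r\geqslant2$ be the coloring number, let $\mathcal H(r,\theta)\subseteq\Pi$, and put $\eta=1/1000$. We need two known facts about regular pairs.

(R1) There are $\varepsilon>0$ and $n_0$ such that no graph in $\Pi$ contains $r+1$ disjoint sets of at least $n_0$ nodes each, any two of which form an $\varepsilon$-regular pair of density in $[\eta,1-\eta]$. This is [1, Lemma 9] combined with the maximality of $r$.

(R2) There is a $\delta>0$ such that the following holds for all large $L$. Suppose the nodes of a graph are divided into $r+2$ blocks of size $L$, and two of the blocks are each split into two parts. Then this partition can be refined into *cells* so that all but at most $\eta L^2$ pairs of nodes from different blocks lie in *good* pairs of cells. Here a pair of cells is good if it is $\varepsilon$-regular and both cells have at least $\delta L$ nodes. This is the refinement version of Szemerédi's regularity lemma; see [1, section 3]. The number of cells is bounded, so the small cells account for few pairs if $\delta$ is small.

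Fix a power of two $L$ for which (R2) holds, $\delta L\geqslant n_0$, and $\sqrt{2L}/(\varepsilon\delta L)<\min\{\eta,\varepsilon\}$. Let $M$ be the Kronecker product of the Sylvester–Hadamard matrix of order $L/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It is symmetric, has zero row sums, and has spectral norm $\sqrt{2L}$. This gives a third fact.

(R3) In any submatrix of $M$ with at least $\varepsilon\delta L$ rows and columns, the average entry has absolute value less than $\min\{\eta,\varepsilon\}$.

Let $n\geqslant(r+m)L$. Choose disjoint blocks $R_1,\dots,R_r,U_1,\dots,U_m\subseteq[n]$ of size $L$, and use $M$ to define signs $\sigma_{yy'}$ between any two distinct blocks. A graph *follows* $\sigma$ between two blocks if $\xi_{yy'}=\sigma_{yy'}$ for all pairs between them. Let $\Phi$ be the face of $P_n(\Pi)$ formed by the graphs that follow $\sigma$ between any two of the blocks $R_i$, and also between $U_v$ and $R_i$ for all $v$ and all $i\geqslant3$.

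For nonempty subsets $X,Y$ of distinct blocks, let $\kappa(X,Y)$ be the average of $\sigma_{yy'}\xi_{yy'}$ over $X\times Y$. For distinct $u,v\in[m]$ define the affine function

$$\psi_{uv}=\kappa(U_u,U_v)+\sum_{i=1}^2\bigl(\kappa(U_u,R_i)+\kappa(U_v,R_i)\bigr)-2 .$$

**LEMMA 3.3.** *Let $G$ be a graph whose incidence vector lies in $\Phi$. Give each node $y\in U_1\cup\dots\cup U_m$ a side $s(y)\in\{1,2\}$ that minimizes $\kappa(\{y\},R_{s(y)})$. Then*

$$\psi_{uv}(G)\leqslant\Pr[s(y)\ne s(y')]+36\eta,$$

*where $y\in U_u$ and $y'\in U_v$ are uniform and independent.*

*Proof.* Apply (R2) to $R_1,\dots,R_r,U_u,U_v$, with $U_u$ and $U_v$ split according to sides. Call a good pair of cells *grey* if its density lies in $[\eta,1-\eta]$. By (R1), no $r+1$ cells are pairwise grey. By (R3), two cells of size at least $\delta L$ form a grey pair whenever $G$ follows $\sigma$ between their blocks. Every block contains a cell of that size. Fix such a cell $Z_i\subseteq R_i$ for each $i\geqslant3$.

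For cells $X,Y$ in distinct blocks, let $\gamma(X,Y)$ be 1 if the pair is grey and 0 otherwise. Let $e(X,Y)$ be $3\eta$ if the pair is good and 1 otherwise. Then

$$\kappa(X,Y)\leqslant\gamma(X,Y)+e(X,Y).\tag{3.2}$$

Indeed, on a good pair that is not grey, $\xi$ is constant except on a fraction less than $\eta$ of the entries, so (R3) gives $\kappa(X,Y)\leqslant3\eta$.

Choose cells $X\subseteq U_u$, $Y\subseteq U_v$, $Z_1\subseteq R_1$, and $Z_2\subseteq R_2$ independently, with probabilities proportional to their sizes. For any two of them, the expectation of $e$ is at most $4\eta$. For $i=1,2$, let $p_i(X)$ and $e_i(X)$ be the expectations of $\gamma(X,Z_i)$ and $e(X,Z_i)$ for fixed $X$. Define $p_i(Y)$ and $e_i(Y)$ likewise.

One of $p_1(X),p_2(X)$ is zero. Otherwise $X$, suitable cells of $R_1$ and $R_2$, and $Z_3,\dots,Z_r$ would be pairwise grey. Let $s$ be the common side of the nodes in $X$. Then $\kappa(X,R_s)$ is the smaller of $\kappa(X,R_1)$ and $\kappa(X,R_2)$, so it is at most $e_1(X)+e_2(X)$ by (3.2). Consequently,

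$$\kappa(X,R_1)+\kappa(X,R_2)\leqslant p_{3-s}(X)+2e_1(X)+2e_2(X).\tag{3.3}$$

The same holds for $Y$ and its side $s'$. Moreover,

$$\gamma(X,Y)+p_{3-s}(X)+p_{3-s'}(Y)-2\leqslant\begin{cases}1&\text{if }s\ne s',\\0&\text{if }s=s'.\end{cases}\tag{3.4}$$

The first case is clear. In the second, the cells $X,Y,Z_{3-s}$ are never pairwise grey, since together with $Z_3,\dots,Z_r$ they would contradict (R1). Averaging over $Z_{3-s}$ gives (3.4).

Now add (3.2) and the two instances of (3.3), apply (3.4), and take expectations. The nine error terms contribute at most $36\eta$. □

**PROPOSITION 3.4.** *A hereditary class with finite coloring number $r\geqslant2$ is hard.*

*Proof.* For $z\in\{1,2\}^m$, color $R_i$ with color $i$, color $U_v$ with color $z_v$, and give all remaining nodes color 1. Define $G_z$ as follows. Each color class is a clique or a stable set, as prescribed by $\theta$. Between blocks of different colors the graph follows $\sigma$. There are no other edges.

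Then $G_z\in\mathcal H(r,\theta)$, and its incidence vector lies in $\Phi$. The value of $\kappa$ is 1 between blocks of different colors. It is 0 between blocks of the same color, because $M$ has zero row sums. Hence $\psi_{uv}(G_z)$ is 1 if $z_u\ne z_v$ and 0 otherwise.

For a graph $Q$ on $[m]$, put $w_Q=\sum_{uv\in E(Q)}\psi_{uv}$. Given a vertex $G$ of $\Phi$, form a random cut of $Q$ by giving each $v$, independently, the side of a random node of $U_v$. Lemma 3.3 shows that

$$w_Q(G)\leqslant\operatorname{maxcut}(Q)+36\eta\,|E(Q)|\leqslant1.072\operatorname{maxcut}(Q).$$

By Theorem 3.1(ii), $\operatorname{xc}(\Phi)\geqslant2^{m^c}$. The claim follows because $r$ and $L$ depend only on $\Pi$. □

Propositions 3.2 and 3.4 together prove Theorem 1.2(ii).

## 4. Classes that exclude a forest.

For a graph $G$ and a rooted tree $T$, let $G\circ T$ arise from $G$ by identifying each node with the root of its own copy of $T$. For $d\in\{1,2,\dots\}\cup\{\infty\}$, a *$d$-star forest* is a graph whose components are stars with at most $d$ edges. The next lemma reduces every class in Theorem 1.2(iii) to star forests.

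**LEMMA 4.1.** *Let $\Pi$ be a hereditary class that contains $\mathcal M$ but not all forests. There are a graph $Z$, a rooted tree $T$, and $d\in\{1,2,\dots\}\cup\{\infty\}$ such that, for every graph $G$ of girth at least five and every $i\geqslant0$,*

$$Z+(G\circ T)+iK_1\in\Pi\quad\text{if and only if}\quad G\text{ is a }d\text{-star forest}.$$

*Proof.* Consider the binomial trees $T_0=K_1$ and $T_{k+1}=K_2\circ T_k$, the latter rooted at a node of $K_2$. Every rooted tree embeds in some $T_k$, root to root. To see this, delete an edge at the root and apply induction to the two parts. Hence every forest is an induced subgraph of some $T_k$.

There is therefore a largest $k\geqslant0$ such that $mT_{k+1}\in\Pi$ for all $m$. Put $T=T_k$ and $S_j=K_{1,j}\circ T$. Note that $S_1=T_{k+1}$, and that $G\circ T=T_{k+2}$ if $G$ is the path on four nodes.

Let $a\geqslant0$ be the largest integer such that $aT_{k+2}+mS_1\in\Pi$ for all $m$, and put $Z_0=aT_{k+2}$. Let $d\geqslant1$ be the supremum of those $j$ for which $Z_0+mS_j\in\Pi$ for all $m$. For all sufficiently large $m_0$,

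$$Z_0+T_{k+2}+m_0S_1\notin\Pi.\tag{4.1}$$

If $d=\infty$, put $Z=Z_0+m_0S_1$. If $d$ is finite, let $b\geqslant0$ be the largest integer such that $Z_0+bS_{d+1}+mS_d\in\Pi$ for all $m$. Put $Z=Z_0+bS_{d+1}+m_0S_d$, with $m_0$ so large that also

$$Z+S_{d+1}\notin\Pi.\tag{4.2}$$

Let $G$ be a $d$-star forest. If $d$ is finite, then $Z+(G\circ T)+iK_1$ is an induced subgraph of $Z_0+bS_{d+1}+mS_d$ for some $m$. If $d=\infty$, it is an induced subgraph of some $Z_0+mS_j$. In both cases it belongs to $\Pi$.

Any other graph of girth at least five contains an induced path on four nodes or, with $d$ finite, an induced $K_{1,d+1}$. These are excluded by (4.1) and (4.2), respectively. □

*Proof of Theorem* 1.2(iii). For a graph $H$, let $\operatorname{SF}_d(H)$ be the convex hull of the edge sets of $d$-star forests in $H$. If $H$ has girth at least five, Lemma 4.1 shows that $\operatorname{SF}_d(H)$ is isomorphic to a face of $P_n(\Pi)$ for all $n\geqslant|V(Z)|+|V(T)||V(H)|$. It remains to choose $H$.

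*The case $d=1$.* Replace each edge of $K_m$ by a path with three edges. The perfect matching polytope of the resulting graph $H$ is a face of $\operatorname{SF}_1(H)$. Reading off one outer edge of each path maps it onto the perfect matching polytope of $K_m$, so Theorem 2.1(ii) applies.

*The case $d\geqslant2$.* Let $Q$ be a graph without isolated nodes. Create a node $j_e$ for each edge $e$ of $Q$. For each node $a$ of $Q$, with incident edges $e_1,\dots,e_t$, create new nodes $c_0,\dots,c_t$ and, for $i=1,\dots,t$, add

- a path $v_ip_iq_iw_i$ on four new nodes,
- edges from $v_i$ to $c_{i-1}$ and to $j_{e_i}$,
- edges from $w_i$ to $c_i$ and to a new leaf.

Call the nodes $v_i,w_i$ *switches*. The resulting graph $H$ has $O(|E(Q)|)$ nodes. Every cycle passes through at least three switches, and no two switches are adjacent, so $H$ has girth at least six.

We pass to faces of $\operatorname{SF}_d(H)$ in three steps. Each inequality used is valid because a star forest contains no path with three edges.

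First, fix all edges $p_iq_i$ to 1. Second, for a switch $u$, let $f_u$ be its edge to $p_i$ or $q_i$, and let $\ell_u,\ell'_u$ be its other two edges. The inequalities $x_{f_u}+x_{\ell_u}\leqslant1$ and $x_{f_u}+x_{\ell'_u}\leqslant1$ are now valid. Make them tight, and put

$$y_u=x_{\ell_u}=x_{\ell'_u}=1-x_{f_u}.$$

On this face we have $y_{v_i}+y_{w_i}\geqslant1$. We also have $y_u+y_{u'}\leqslant1$ for any two switches with a common neighbor. Third, impose $y_{v_i}+y_{w_i}=1$ for all $i$ and $y_{w_i}+y_{v_{i+1}}=1$ for $i<t$.

At every vertex of the final face, the numbers $y_{v_i}$ belonging to $a$ have a common value $y_a$. The nodes $j_e$ force $\{a:y_a=1\}$ to be stable in $Q$. Conversely, every stable set determines, through the above equations, an edge set whose components are stars with at most two edges. The face therefore maps onto $\operatorname{STAB}(Q)$, and Theorem 2.1(i) applies. □

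## 5. Classes that contain all forests.

This is the only section in which $\mathcal F$ has to be finite.

**THEOREM 5.1.** *Let $\Pi$ be defined by finitely many forbidden induced subgraphs. If $\Pi$ contains all forests but does not contain $\overline{\mathcal S}$, then $\Pi$ is hard.*

A single forbidden graph readily yields a conflict between two variables. The difficulty is that several such gadgets, once combined, may create another forbidden graph. We overcome it by attaching fixed material until further attachments impose no new restriction, and then showing that gadgets can be combined freely. Extremal choices with a similar purpose go back to Lewis and Yannakakis [11]; see also [17].

### 5.1. Marked forests.

Let all forbidden graphs have at most $h$ nodes. Let $j\geqslant0$ be the largest integer such that $K_j\vee T\in\Pi$ for every forest $T$. It exists because $\overline{\mathcal S}\not\subseteq\Pi$.

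A *marked graph* is a graph $X$ with a set of marked nodes. Construct $\Gamma(X)$ by adding an *apex* adjacent exactly to the marked nodes and then taking the join with $K_j$. Call $X$ *feasible* if $\Gamma(X)\in\Pi$. A marked graph is feasible if and only if all its induced marked subgraphs with at most $h$ nodes are feasible.

Call $X$ *$\rho$-scattered* if any two marked nodes have distance at least $\rho$. In an $h$-scattered forest, any $h$ nodes together with the apex induce a forest. Hence all $h$-scattered forests are feasible. By the choice of $j$, some forest with all nodes marked is infeasible.

**LEMMA 5.2.** *There is a marked forest $Z$ such that the class $\mathcal D_Z$ of marked forests $X$ for which $X+Z$ is feasible contains all $h$-scattered forests and is closed under disjoint unions.*

*Proof.* Each class $\mathcal D_Z$ is determined by its members with at most $h$ nodes, so only finitely many such classes occur. Choose an inclusionwise minimal one among those that contain all $h$-scattered forests. The empty forest $Z$ shows that such classes exist.

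If $Y$ is an $h$-scattered forest, then $\mathcal D_{Z+Y}\subseteq\mathcal D_Z$ also contains all $h$-scattered forests, so it equals $\mathcal D_Z$. Now let $X\in\mathcal D_Z$. We have just seen that $X+Y+Z$ is feasible for every $h$-scattered forest $Y$. Minimality therefore gives $\mathcal D_{Z+X}=\mathcal D_Z$, which is the claim. □

Fix such a $Z$, and write $\mathcal D=\mathcal D_Z$. We call a class of forests with labeled nodes *local* if a forest belongs to it exactly when all its subtrees with at most $h$ nodes do. A local class is closed under induced subgraphs, and for a fixed finite set of labels there are only finitely many local classes. By Lemma 5.2, $\mathcal D$ is local.

Let $\rho$ be the largest integer such that some $\rho$-scattered forest lies outside $\mathcal D$. Then $1\leqslant\rho<h$.

**DEFINITION 5.3.** *A* configuration *is a forest with a set of nodes, called* sites, *at pairwise distance at least $\rho$. Each site is either* on *or* off. *A configuration is* thin *if any two of its on-sites have distance greater than $\rho$.*

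We read a configuration as a marked forest by marking its on-sites. Let $\mathcal C_0$ be the class of configurations that belong to $\mathcal D$ in this sense. It is local, it contains all thin configurations, and it does not contain all configurations.

To *glue* two configurations means to identify a site of one with a site of the other in the same state. The result is a configuration. Since $2\rho>\rho$, it is thin if both parts are thin.

### 5.2. The gluing lemma.

A *patch* $A$ is a connected configuration with a distinguished site, its *root*. We write $A^0$ and $A^1$ for the versions with the root off and on, respectively. For a configuration $X$, let $X*_0A$ arise by gluing a copy of $A^0$ to every off-site of $X$. Let $X*A$ arise by gluing, in addition, a copy of $A^1$ to every on-site of $X$. For a local class $\mathcal C$, put

$$\mathcal C[A]_0=\{X:X*_0A\in\mathcal C\},\qquad \mathcal C[A]=\{X:X*A\in\mathcal C\}.$$

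These are local subclasses of $\mathcal C$. Indeed, every subtree of $X*A$ with at most $h$ nodes lies in $W*A$ for some subtree $W$ of $X$ with at most $h$ nodes, and likewise for $*_0$.

Starting from $\mathcal C_0$, apply these operations as long as one of them yields a strictly smaller class that still contains all thin configurations. The process terminates, and from now on $\mathcal C$ denotes its result. By construction,

(5.1) *if $\mathcal C[A]_0$ or $\mathcal C[A]$ contains all thin configurations, then it equals $\mathcal C$.*

We also record the accumulated effect of the operations. There are patches $D_0$, with root off, and $D_1$, with root on, that have the following two properties.

(5.2) *$X\in\mathcal C$ if and only if $X^\dagger\in\mathcal C_0$, where $X^\dagger$ arises by gluing $D_0$ to each off-site and $D_1$ to each on-site of $X$.*

(5.3) *With its root switched off, $D_1$ is a rooted subconfiguration of $D_0$.*

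Initially both patches are single nodes. Given $A$, let $A'$ arise from $A$ by gluing the current patches to its sites other than the root. The operation $[A]$ glues $A'$ to the roots of both $D_0$ and $D_1$, whereas $[A]_0$ glues it to the root of $D_0$ only. Both preserve (5.2) and (5.3).

**LEMMA 5.4.** *Let $A$ be a patch.*

(i) *If $A^0\in\mathcal C$, then $\mathcal C[A]_0=\mathcal C$.*

(ii) *If $A^0,A^1\in\mathcal C$, then $\mathcal C[A]=\mathcal C$.*

*Proof.* Let $A_\ell$ be the part of $A$ within distance $\ell$ of the root. We prove each assertion by downward induction on $\ell=h,\dots,0$, under the additional hypothesis that $A^0_\ell$ is thin in (i), and that $A^1_\ell$ is thin in (ii). For $\ell=0$ this hypothesis always holds. By (5.1) and locality, it suffices to show that $X*_0A$, respectively $X*A$, belongs to $\mathcal C$ for every connected thin $X$.

(i) Let $\ell=h$. A subtree of $X*_0A$ with at most $h$ nodes either lies in a copy of $A^0$ or meets $X$. In the latter case it lies in the thin configuration $X*_0A_h$. In both cases it belongs to $\mathcal C$.

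Now let $\ell<h$. Let $v_1,\dots,v_p$ be the off-sites of $X$, and let $X_i$ arise by gluing $A^0$ to $v_1,\dots,v_i$. We have $X_0=X\in\mathcal C$. Suppose that $X_i\in\mathcal C$ with $i<p$, and regard $X_i$ itself as a patch with root $v_{i+1}$. Within distance $\ell+1$ of this root there are only nodes of $X$ and of copies of $A^0_\ell$, so this part of $X_i$ is thin. The induction hypothesis for $\ell+1$ gives $\mathcal C[X_i]_0=\mathcal C$. Since $A^0\in\mathcal C$, we obtain $A^0*_0X_i\in\mathcal C$. This configuration contains $X_{i+1}$, so $X_{i+1}\in\mathcal C$. Hence $X_p=X*_0A\in\mathcal C$.

(ii) If $A^1_h$ is thin, then so is $A^0_h$, and the case $\ell=h$ follows as in (i).

Let $\ell<h$. We claim that gluing $A^1$ to any $i$ on-sites of any connected thin configuration gives a member of $\mathcal C$. This is clear for $i=0$. Assume it for $i$, and let $v_1,\dots,v_{i+1}$ be on-sites of a connected thin $X$. Let $Y$ arise by gluing $A^1$ to $v_1,\dots,v_i$, and root it at $v_{i+1}$. Then $Y^1\in\mathcal C$. Also $Y^0\in\mathcal C$, because $X$ stays thin when $v_{i+1}$ is switched off. As in (i), $Y^1_{\ell+1}$ is thin, so $\mathcal C[Y]=\mathcal C$. Thus $A^1*Y\in\mathcal C$. This configuration contains $X$ with $A^1$ glued to all of $v_1,\dots,v_{i+1}$, which proves the claim.

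Finally, glue $A^1$ to all on-sites of $X$. By (i), gluing $A^0$ to the off-sites keeps the result in $\mathcal C$. Hence $X*A\in\mathcal C$. □

### 5.3. Node packing polytopes as faces.

*Proof of Theorem* 5.1. Choose a connected configuration $R\notin\mathcal C$ with as few on-sites as possible. It is not thin, so it has two distinct on-sites $s$ and $s'$. Switching off either or both of them gives a member of $\mathcal C$.

Let $Q$ be a graph with a fixed orientation, and let $I\subseteq V(Q)$. Construct $X(Q,I)$ by replacing each edge with a copy of $R$, identifying $s$ with its tail and $s'$ with its head. Every node of $Q$ is a site, and it is on exactly if it belongs to $I$. We first show:

(5.4) *If $Q$ is a forest and $I$ is stable, then $X(Q,I)\in\mathcal C$.*

Build each component of $Q$ from a single node by adding one leaf at a time. Each step glues on a copy of $R$ in which $s$ and $s'$ are not both on. Root this copy at the site where it is attached. It belongs to $\mathcal C$, and it still does when its root is switched off. By Lemma 5.4(i) or (ii), according to the state of that site, the result stays in $\mathcal C$. This proves (5.4).

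Next construct a marked graph $Y(Q,I)$ from $X(Q,I)$. To each site outside $V(Q)$, glue $D_0$ or $D_1$ according to its state. To each node of $Q$, glue $D_1$, with the root taking the state of that node. Mark all on-sites. The underlying graph does not depend on $I$, and the marks depend on $I$ only at the nodes of $Q$. If $Q$ is a forest, then $Y(Q,I)$ is an induced subconfiguration of $X(Q,I)^\dagger$ by (5.3). If in addition $I$ is stable, then (5.2) and (5.4) give $Y(Q,I)\in\mathcal D$.

Now let $Q$ have girth greater than $2h$. We claim that, for any number $i$ of unmarked isolated nodes,

$$Y(Q,I)+iK_1+Z\ \text{ is feasible if and only if }I\text{ is stable}.\tag{5.5}$$

If $I$ contains both ends of an edge, then this marked graph contains $R^\dagger+Z$ as an induced subgraph, which is infeasible by (5.2).

Suppose that $I$ is stable. Any set of at most $h$ nodes of $Y(Q,I)$ lies in $Y'=Y(Q',I\cap V(Q'))$ for some induced subgraph $Q'$ of $Q$ with at most $2h$ nodes. Here $Y'$ is induced in $Y(Q,I)$, and $Q'$ is a forest, so $Y'\in\mathcal D$. By Lemma 5.2, $Y'+iK_1+Z$ is feasible. Since feasibility is decided on sets of at most $h$ nodes, (5.5) follows.

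The graphs $\Gamma(Y(Q,I)+iK_1+Z)$, for $I\subseteq V(Q)$, differ only in the edges between the apex and $V(Q)$. Fix all other coordinates. By (5.5), this gives a face of $P_n(\Pi)$ isomorphic to $\operatorname{STAB}(Q)$, for every $n$ above a constant multiple of $|V(Q)|+|E(Q)|$.

It remains to remove the girth condition. Given any graph $Q_0$, obtain $Q$ by replacing each edge $uv$ with a path $u,w_1,\dots,w_{2h},v$. Consider the face of $\operatorname{STAB}(Q)$ on which $x_{w_{2t-1}}+x_{w_{2t}}=1$ for $t=1,\dots,h$ on all these paths. It projects onto $\operatorname{STAB}(Q_0)$. Theorem 2.1(i) completes the proof. □

*Proof of Theorem* 1.1. Since $\mathcal F$ is nonempty, $\Pi$ is not the class of all graphs. Each of the six classes is hereditary, so it is contained in $\Pi$ exactly if it contains no member of $\mathcal F$. If $\mathcal F$ meets all six, then $\Pi$ is compact by Theorem 1.2(i).

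Otherwise $\Pi$ contains one of the six. By Theorem 1.2(ii), we may assume that it contains none of $\mathcal B,\mathcal S,\overline{\mathcal B},\overline{\mathcal S}$. After complementing if necessary, we then have $\mathcal M\subseteq\Pi$. If $\Pi$ misses some forest, it is hard by Theorem 1.2(iii). If it contains all forests, it is hard by Theorem 5.1. □

## 6. Special polytopes.

The graphs with at most two nodes lie in all six classes, whereas no larger graph lies in both $\mathcal M$ and $\overline{\mathcal M}$. This settles the case of a single forbidden graph.

**COROLLARY 6.1.** *The class of graphs with no induced copy of $F$ is hard if and only if $F$ has at least three nodes.*

The same threshold governs the NP-completeness of edge editing [5]. The corollary covers the clique partitioning polytope of $K_n$, for which $F$ is the path on three nodes. It also covers the polytopes of triangle-free graphs, claw-free graphs, and cographs. Theorem 1.1 applies equally to the graphs of girth at least $g$, for every fixed $g\geqslant4$.

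**COROLLARY 6.2.** *The classes of bipartite, perfect, chordal, interval, comparability, and planar graphs are hard. So is the class of $k$-colorable graphs for every fixed $k\geqslant2$. The partial order polytope and the interval order polytope of the complete digraph on $n$ nodes have extension complexity $2^{n^{\Omega(1)}}$.*

*Proof.* Each of the graph classes, except the planar graphs, contains $\mathcal B$ or $\mathcal S$. The graph $K_2\vee G$ is planar exactly if $G$ is a disjoint union of paths. Thus the polytope of such unions is a face of the planar subgraph polytope, and Theorem 1.2(iii) applies.

The map $x\mapsto(x_{ij}+x_{ji})_{i<j}$ takes the partial order polytope onto the polytope of comparability graphs. It takes the interval order polytope onto the polytope of complements of interval graphs. □

Several of these individual bounds can also be obtained by direct reductions in the style of [6, 13]. Here they require only a check of which classes are contained in $\Pi$.

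## 7. Concluding remarks.

For finite $\mathcal F$, system (1.1) has polynomially many rows. On the hard side of Theorem 1.1, its matrix is therefore not ideal for large $n$, and no polynomial number of further inequalities and auxiliary variables yields an exact formulation.

Theorem 1.1 fails for infinite $\mathcal F$. The class of forests contains $\mathcal M$, yet it is compact by Martin's formulation [14]. Theorem 1.2 confines such exceptions. A compact hereditary class that contains one of the six classes is either the class of all graphs, or it contains all forests or all their complements while containing none of $\mathcal B,\mathcal S,\overline{\mathcal B},\overline{\mathcal S}$. We have not classified the hereditary classes of this last kind that need infinitely many forbidden graphs.

We also leave open the corresponding dichotomy for digraphs, and whether the exponent in Proposition 3.2 can be made independent of the class.
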